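# K-means clustering with local $d_\chi$-privacy: the optimal one-round error for finite-precision data

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study K-means clustering when each user sends one report satisfying Euclidean $d_\chi$-privacy with budget $\epsilon$, and an untrusted server partitions the users. Records lie in the grid $\{0,1/m,\dots,1\}^d$. For $K\ge2$, at least $10K$ users, $d\ge C\ln K$ and $\epsilon^2\le m$, we prove that the optimal additive error per user, at any fixed approximation ratio above 1, is**

$$\Theta\Big(\min\Big\{d,\ \frac{d\ln K}{\epsilon^2},\ \frac{m^2\ln^3K}{\epsilon^4}\Big\}\Big).$$

**Thus the error grows linearly with the dimension for real-valued records, but is bounded independently of the dimension at every fixed precision. The upper bound is attained by running ordinary K-means on reports with $O(\ln K)$ coordinates, using public randomness. The lower bound covers every one-round protocol. We also determine the least variance of an unbiased report, which governs the accuracy of the centroids. For binary records and $d^{-1/4}\ll\epsilon\ll d^{1/2}$, it is $(2^{2/3}/9+o(1))\,d^{5/3}\epsilon^{-4/3}$, against $d(d+1)/\epsilon^2$ for the Laplace mechanism.**

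***Index Terms*—Differential privacy, K-means clustering, $d_\chi$-privacy, lower bounds.**

## I. Introduction

A service that groups its users often needs to know the group of each individual, and not only the group centres. Under local differential privacy (LDP) with a small budget this is out of reach, because a report may not distinguish even the most distant records. The notion of $d_\chi$-privacy [1] lets distinguishability grow with distance, and so appears well suited to clustering.

Yang, Tjuawinata and Lam [2] developed this idea for records in $[0,1]^d$ with the Euclidean metric. In their framework, every user perturbs a record once and the server applies K-means to the reports. Their bounded perturbation mechanism (BPM) was designed to keep reports short and to scale well with $d$. They bound its mean squared error by $O(d)$, but this is also the squared diameter of the domain. Their work therefore leaves its motivating question open: how accurate can such a protocol be in high dimension, and which mechanism should the users run?

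We show that the answer depends on the precision of the data, which enters [2] only in the discussion of bandwidth. If attributes are arbitrary reals, every one-round protocol with constant $\epsilon$ and $K$ has error $\Omega(d)$ per user. If they are multiples of $1/m$, the error need not depend on $d$ at all. BPM and the Laplace mechanism do not obtain this gain: their error is $\Omega(d)$ even on binary records, for $K=2$ and $\epsilon\le1$.

The mechanism rests on the inequality $\|\mathbf v-\mathbf v'\|_1\le m\|\mathbf v-\mathbf v'\|_2^2$ for grid points. Hashing the attributes into a few signed sums never increases Manhattan distances, and it nearly preserves clustering costs. Noise whose log-density is a multiple of the *square root* of the Manhattan norm then gives Euclidean privacy.

The converse requires control of all mechanisms, including those that exploit the grid in other ways. We let the posterior distribution of a record evolve under a random walk. We then realize the same evolution by a second process that moves much less. Privacy bounds the entropy gained by the distance this process travels, and that distance is in turn bounded by the entropy gained.

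Our contributions are the following.

- We give a hashed perturbation mechanism (HPM) with reports of $O(\ln K\ln(2d))$ bits. K-means on these reports has additive error $O(m^2\ln^3K/\epsilon^4+\ln^2K)$ per user, for every dimension and every number of users (Theorem 8).
- We prove a lower bound for all one-round protocols (Theorem 12). It determines the optimal error up to constants when $n\ge10K$, $d\ge C\ln K$ and $\epsilon^2\le m$, and up to a factor $O(\ln K)$ when the last condition is relaxed to $\epsilon\le m$ (Corollary 13).
- We determine the least variance of an unbiased report. We obtain the leading constant for binary records when $d^{-1/4}\ll\epsilon\ll d^{1/2}$, and the order for every precision when $\epsilon^2\le m$ and $d$ is large (Theorem 17).

Section II fixes the model. Sections III and IV give the protocol and the lower bound. Section V treats centroids, Section VI discusses related work, and Section VII concludes.

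## II. Preliminaries

### A. Problem Definition

There are $n$ users. User $i$ holds a record $\mathbf v_i$ in
$$\mathcal D_m=\{0,1/m,\dots,1\}^d .$$
The case $m=1$ is binary data, and we put $\mathcal D_\infty=[0,1]^d$.

In a *one-round protocol*, a public random string $\omega$ is drawn independently of the data. User $i$ sends $\mathcal M_{i,\omega}(\mathbf v_i)$, using private coins independent of those of the other users. From $\omega$ and the reports, the server computes a partition $\mathcal C$ of the users into at most $K$ clusters. We assume $K\ge2$ throughout.

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $C_\gamma$ for a constant depending only on $\gamma$. An unmarked norm is Euclidean.

TABLE I. Notations

| Notation | Description |
|---|---|
| $X=(\mathbf v_1,\dots,\mathbf v_n)$ | data set |
| $d$ | number of attributes |
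| $1/m$ | precision of an attribute |
| $K$ | number of clusters |
| $\epsilon$ | privacy budget |
| $S$, $J$ | public random matrix and its number of rows |
| $\Phi$ | $\min\{d,\ d\ln K/\epsilon^2,\ m^2\ln^3K/\epsilon^4\}$ |

### B. K-means Clustering

For a partition $\mathcal C$, let $P_{ij}=1/|\mathbb C|$ if $i$ and $j$ lie in the same cluster $\mathbb C$, and $P_{ij}=0$ otherwise. The matrix $P$ is an orthogonal projection with row sums 1, and $\sum_{i,j}P_{ij}^2=\operatorname{tr}P\le K$. The sum of squared distances to the cluster means is
$$\operatorname{cost}(X,\mathcal C)=\frac12\sum_{i,j}P_{ij}\|\mathbf v_i-\mathbf v_j\|^2=\|(I-P)X\|_F^2. \tag{1}$$
Its minimum over $\mathcal C$ is denoted by OPT. For records in the unit cube, every partition has cost at most $nd/4$.

**Definition 1.** *A protocol is $(\alpha,A)$-accurate on $\mathcal D_m$ if, for every data set in $\mathcal D_m$, its output satisfies $\operatorname{cost}(X,\mathcal C)\le\alpha\,\mathrm{OPT}+nA$ with probability at least $0.9$.*

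### C. $d_\chi$-privacy

**Definition 2** ([1]). *A mechanism with report densities $f_{\mathbf v}$ is $\epsilon d_E$-private on $\mathcal D_m$ if $f_{\mathbf v}(y)\le e^{\epsilon\|\mathbf v-\mathbf v'\|}f_{\mathbf v'}(y)$ for all $\mathbf v,\mathbf v'\in\mathcal D_m$ and all reports $y$. A protocol is $\epsilon d_E$-private if $\mathcal M_{i,\omega}$ is $\epsilon d_E$-private for every $i$ and every $\omega$.*

For finite $m$, call a positive probability distribution $q$ on $\mathcal D_m$ *$\epsilon$-smooth* if $\ln q$ is $\epsilon$-Lipschitz. By Bayes' rule, the posterior of a uniformly random record given a private report is $\epsilon$-smooth.

## III. K-means Clustering on Finite-Precision Records

### A. General Construction

We keep the framework of [2], except that reports may have fewer coordinates than records.

**Algorithm 1** K-means on short reports

1. Publish a random matrix $S\in\mathbb R^{J\times d}$.
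2. *User side:* user $i$ sends a perturbed version $\mathbf x_i$ of $S\mathbf v_i$.
3. *Server side:* return a partition whose K-means cost on $\mathbf x_1,\dots,\mathbf x_n$ is at most $\alpha$ times the minimum.

We use two distributions for $S$. In a *hashing matrix*, each column independently has one nonzero entry, a uniform sign in a uniform row. In a *dense matrix*, the entries are independent and uniform on $\{\pm J^{-1/2}\}$.

### B. Hashed Perturbation Mechanism

**Definition 3** (HPM). *Let $m<\infty$ and let $S$ be a hashing matrix. On input $\mathbf v$, draw $\mathbf z\in\mathbb R^J$ with density proportional to*
$$\exp\big(-\epsilon\sqrt{\|\mathbf z\|_1/m}\,\big). \tag{2}$$
*Report $S\mathbf v+\mathbf z$ with each coordinate clipped to $[-d,d]$ and rounded to the nearest integer.*

A report has $J\lceil\log_2(2d+1)\rceil$ bits. We also need two variants, both with a dense matrix and without clipping or rounding.

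- The *dense variant* uses the noise (2) with $m\sqrt J$ in place of $m$.
- The *Laplace variant* uses noise with density proportional to $\exp(-\epsilon\|\mathbf z\|/\|S\|_{\rm op})$ and allows $m=\infty$. If $J>d$, it takes $S$ to be the $d\times d$ identity instead.

**Lemma 4.** *Let $\Gamma$ have the Gamma distribution with shape $2J$ and scale 1. Let $\mathbf u$ be independent of $\Gamma$ and uniform on the unit sphere of the Manhattan norm. Then $\mathbf z=m\epsilon^{-2}\Gamma^2\mathbf u$ has the density (2), and $\mathbb E\|\mathbf z\|^2\le120\,m^2J^3/\epsilon^4$.*

*Proof.* Under (2), the direction of $\mathbf z$ is uniform and independent of $r=\|\mathbf z\|_1$. The density of $r$ is proportional to $r^{J-1}e^{-\epsilon\sqrt{r/m}}$, so $\epsilon\sqrt{r/m}$ has the law of $\Gamma$. We have $\mathbb E\|\mathbf u\|^2=2/(J+1)$ and $\mathbb E\Gamma^4=2J(2J+1)(2J+2)(2J+3)$. Their product is $8J(2J+1)(2J+3)\le120J^3$. □

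The vector $\mathbf u$ is obtained by normalizing $J$ independent Laplace variables. Hence a user running HPM needs $O(d+J)$ arithmetic operations and scalar samples.

### C. Privacy and Utility Analysis

*1) Privacy Analysis:*

**Theorem 5.** *For every realization of $S$, HPM and its two variants are $\epsilon d_E$-private on $\mathcal D_m$.*

*Proof.* Let $\mathbf u=\mathbf v-\mathbf v'$. Every nonzero entry of $\mathbf u$ has absolute value at least $1/m$, so $\|\mathbf u\|_1\le m\|\mathbf u\|^2$. A hashing matrix satisfies $\|S\mathbf u\|_1\le\|\mathbf u\|_1$. Since the square root is subadditive, for every $\mathbf y$,
$$\Big|\sqrt{\|\mathbf y-S\mathbf v\|_1}-\sqrt{\|\mathbf y-S\mathbf v'\|_1}\Big|\le\sqrt{\|S\mathbf u\|_1}\le\sqrt m\,\|\mathbf u\| .$$
This proves privacy of $S\mathbf v+\mathbf z$. Clipping and rounding are post-processing. For the variants, use $\|S\mathbf u\|_1\le\sqrt J\|\mathbf u\|_1$ and $\|S\mathbf u\|\le\|S\|_{\rm op}\|\mathbf u\|$, respectively. □

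**Remark 1.** Privacy can be required on the whole cube, as in [2], at the price of a factor 2 in the budget. Following [3], put $g_{\mathbf v}(y)=\min_{\mathbf w\in\mathcal D_m}e^{\epsilon\|\mathbf v-\mathbf w\|}f_{\mathbf w}(y)$. Then $\ln g_{\mathbf v}(y)$ is $\epsilon$-Lipschitz in $\mathbf v$, and $g_{\mathbf v}=f_{\mathbf v}$ on the grid. Normalizing gives a $2\epsilon d_E$-private mechanism on $[0,1]^d$ that is unchanged on $\mathcal D_m$. The gain in this paper therefore comes only from asking for *accuracy* on grid records.

*2) Utility Analysis:*

Put $Q(\mathbf u,\mathbf w)=\langle S\mathbf u,S\mathbf w\rangle-\langle\mathbf u,\mathbf w\rangle$ and $N(\mathbf u)=(\|\mathbf u\|^2+a)^{1/2}$. Here $a=J^2$ for a hashing matrix and $a=0$ otherwise.

We use two standard facts [4]. The first is the Hanson–Wright inequality: for a uniform sign vector $\mathbf s$, a matrix $H$ with zero diagonal and $p\ge2$,
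$$\|\mathbf s^{\top}H\mathbf s\|_{L^p}\le C\big(\sqrt p\,\|H\|_F+p\,\|H\|_{\rm op}\big).$$
The second is that a dense matrix satisfies $\mathbb E\|S\|_{\rm op}^2\le C(d+J)/J$.

**Lemma 6.** *For $2\le p\le J$ and $\mathbf u,\mathbf w\in[-1,1]^d$,*
$$\|Q(\mathbf u,\mathbf w)\|_{L^p}\le C\sqrt{p/J}\;N(\mathbf u)N(\mathbf w).$$

*Proof.* For a dense matrix, $Q$ is a quadratic form in the signs with zero diagonal. Its matrix has $J$ diagonal blocks, each of Frobenius norm at most $\|\mathbf u\|\|\mathbf w\|/J$. The Hanson–Wright inequality gives the claim.

For a hashing matrix, let $\mathbf u^{(k)}$ be the part of $\mathbf u$ assigned to row $k$, and put $M_{\mathbf u}=\max_k\|\mathbf u^{(k)}\|^2$. Given the assignment, $Q$ is a block diagonal quadratic form with zero diagonal. Block $k$ has Frobenius norm at most $\|\mathbf u^{(k)}\|\|\mathbf w^{(k)}\|$, so
$$\|H\|_F\le M_{\mathbf u}^{1/2}\|\mathbf w\|,\qquad\|H\|_{\rm op}\le(M_{\mathbf u}M_{\mathbf w})^{1/2}.$$
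Since $u_j^2\le1$,
$$\mathbb E\,e^{\|\mathbf u^{(k)}\|^2}=\prod_j\Big(1+\frac{e^{u_j^2}-1}J\Big)\le e^{2\|\mathbf u\|^2/J}.$$
Thus $M_{\mathbf u}$ exceeds $2\|\mathbf u\|^2/J+\ln J+t$ with probability at most $e^{-t}$. It follows that
$$\|M_{\mathbf u}\|_{L^p}\le2\|\mathbf u\|^2/J+\ln J+p\le2N(\mathbf u)^2/J.$$
Apply the Hanson–Wright inequality conditionally, and then Cauchy–Schwarz over the assignment. □

The next lemma is a version, with additive slack, of the dimension reduction theorem of Makarychev, Makarychev and Razenshteyn [5]. We prove it directly, splitting records into optimal centres and residuals as in [6].

**Lemma 7.** *Let $0<\zeta\le1$ and $J\ge C\zeta^{-2}\ln K$. For any data set in $[0,1]^d$, with probability at least $0.96$, every partition into at most $K$ clusters satisfies*
$$|\operatorname{cost}(SX,\mathcal C)-\operatorname{cost}(X,\mathcal C)|\le\zeta\,(\operatorname{cost}(X,\mathcal C)+na).$$

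*Proof.* Let $\beta=\zeta/140$ and $p=2+2\log_2K$. Put $\xi=|Q(\mathbf u,\mathbf w)|/(N(\mathbf u)N(\mathbf w))$, reading $0/0$ as 0 throughout. Lemma 6 gives $\|\xi\|_{L^p}\le\beta$. With $b(\mathbf u,\mathbf w)=\xi\,\mathbf 1\{\xi>2\beta\}$, we get
$$|Q(\mathbf u,\mathbf w)|\le(2\beta+b(\mathbf u,\mathbf w))N(\mathbf u)N(\mathbf w),\qquad\mathbb E\,b^2\le\frac{\beta^p}{(2\beta)^{p-2}}=\frac{\beta^2}{K^2}. \tag{3}$$

Write $\mathbf v_i=\mathbf c_i+\mathbf r_i$, where $\mathbf c_i$ is the mean of the optimal cluster of user $i$. The residuals and the differences of centres lie in $[-1,1]^d$. Let $N_i=N(\mathbf r_i)$ and $F_0=\sum_iN_i^2=\mathrm{OPT}+na$. With $\mathbf c,\mathbf c'$ ranging over the optimal centres, define
$$B_1^2=\sum_{\mathbf c,\mathbf c'}b(\mathbf c-\mathbf c',\mathbf c-\mathbf c')^2,\qquad B_2^2=\frac1{F_0}\sum_{i,\mathbf c}b(\mathbf c_i-\mathbf c,\mathbf r_i)^2N_i^2,$$
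$$B_3^2=\frac1{F_0}\sum_ib(\mathbf r_i,\mathbf r_i)^2N_i^2,\qquad B_4^2=\frac K{F_0^2}\sum_{i,j}b(\mathbf r_i,\mathbf r_j)^2N_i^2N_j^2 .$$
Each has expectation at most $\beta^2$. By Markov's inequality, with probability at least $0.96$, all of $B_1,\dots,B_4$ are at most $10\beta$. This event does not depend on $\mathcal C$.

Now fix $\mathcal C$ and put $F=\operatorname{cost}(X,\mathcal C)+na\ge F_0$. By (1) and the triangle inequality,
$$\sum_{i,j}P_{ij}N(\mathbf c_i-\mathbf c_j)^2\le2\big(\sqrt{\operatorname{cost}(X,\mathcal C)}+\sqrt{\mathrm{OPT}}\big)^2+na\le8F .$$
Also by (1), the difference of the two costs equals
$$\tfrac12\sum_{i,j}P_{ij}Q(\mathbf c_i-\mathbf c_j,\mathbf c_i-\mathbf c_j)+2\sum_{i,j}P_{ij}Q(\mathbf c_i-\mathbf c_j,\mathbf r_i)+\sum_iQ(\mathbf r_i,\mathbf r_i)-\sum_{i,j}P_{ij}Q(\mathbf r_i,\mathbf r_j).$$
By (3) and Cauchy–Schwarz, these four terms are at most, in absolute value,
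$$4(2\beta+B_1)F,\qquad2(2\beta+B_2)\sqrt{8FF_0},\qquad(2\beta+B_3)F_0,\qquad(2\beta+B_4)F_0 .$$
The last bound uses $\sum P_{ij}N_iN_j\le F_0$ and $\sum P_{ij}^2\le K$. The total is at most $140\beta F=\zeta F$. □

**Theorem 8.** *Let $0<\gamma\le1$ and $J=\lceil C\gamma^{-2}\ln K\rceil$. For all $n$, $d$ and $\epsilon$, Algorithm 1 is $((1+\gamma)\alpha,\ C_\gamma\alpha A)$-accurate on $\mathcal D_m$, where*

1. *$A=m^2\ln^3K/\epsilon^4+\ln^2K$ for HPM;*
2. *$A=m^2\ln^4K/\epsilon^4$ for the dense variant;*
3. *$A=d\ln K/\epsilon^2$ for the Laplace variant, including $m=\infty$.*

*Proof.* Let $\sigma^2$ be an upper bound on $\mathbb E\|\mathbf x_i-S\mathbf v_i\|^2$. For HPM, $S\mathbf v_i\in[-d,d]^J$, so clipping does not increase the error. By Lemma 4 we may take $\sigma^2=240m^2J^3/\epsilon^4+J/2$. For the dense variant we may take $\sigma^2=120m^2J^4/\epsilon^4$. For the Laplace variant, the mean squared error is $J(J+1)\mathbb E\|S\|_{\rm op}^2/\epsilon^2$ if $J\le d$, and $d(d+1)/\epsilon^2$ otherwise. Both are at most $CdJ/\epsilon^2$.

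Put $\zeta=\gamma/10$ and $E=\sum_i\|\mathbf x_i-S\mathbf v_i\|^2$. With probability at least $0.92$, we have $E\le25n\sigma^2$ and the conclusion of Lemma 7 holds. (That conclusion is trivial when $S$ is the identity.)

Let $Y$ be the list of reports. By (1), each of $\operatorname{cost}(Y,\mathcal C)$ and $\operatorname{cost}(SX,\mathcal C)$ is at most $1+\zeta$ times the other, plus $(1+1/\zeta)E$. The output $\widehat{\mathcal C}$ satisfies $\operatorname{cost}(Y,\widehat{\mathcal C})\le\alpha\operatorname{cost}(Y,\mathcal C^*)$, where $\mathcal C^*$ is optimal for $X$. Chaining these inequalities gives
$$(1-\zeta)\operatorname{cost}(X,\widehat{\mathcal C})\le\alpha(1+\zeta)^3\,\mathrm{OPT}+C\alpha\,(na+E/\zeta).$$
Since $(1+\zeta)^3/(1-\zeta)\le1+\gamma$, the three bounds follow. □

## IV. Optimality

### A. The Information in One Report

Let $m<\infty$. Two grid points are neighbours, written $\mathbf v\sim\mathbf v'$, if they differ by $1/m$ in one coordinate. Consider the continuous-time walk that crosses each edge at rate 1. It is reversible with respect to the uniform distribution, and its coordinates move independently.

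In one coordinate, define
$$\phi(k/m)=\sin\frac{\pi(k-m/2)}{m+1},\qquad\kappa=4\sin^2\frac{\pi}{2(m+1)}\ge\frac4{(m+1)^2}.$$
Then $\phi$ is an eigenfunction of the generator with eigenvalue $-\kappa$. It has mean 0 and mean square $1/2$, and one step changes it by at most $\pi/(m+1)$.

**Lemma 9.** *Let $q$ be $\epsilon$-smooth, and let $q_t$ be the law at time $t$ of the walk started from $q$. For $\tau>0$, put $T=\tau m^2$ and*
$$\Psi(\tau)=\max\big\{8\epsilon^2\tau,\ (32\epsilon^4d\tau/m^2)^{1/3}\big\}.$$
*Then:*

1. *$D:=\sum_{\mathbf v}(q(\mathbf v)-q_T(\mathbf v))\ln q(\mathbf v)\le\Psi(\tau)$.*
2. *$\sum_{j=1}^d(\mathbb E_q\,\phi(v_j))^2\le50\,\Psi(1)$.*

*Proof.* Let $(\mathbf W_t)$ be the Markov chain that starts from $q$ and, at time $t$, jumps from $\mathbf v$ to a neighbour $\mathbf v'$ at rate
$$r_t(\mathbf v,\mathbf v')=\big(1-q_t(\mathbf v')/q_t(\mathbf v)\big)_+ .$$
These rates are bounded and continuous in $t$. They satisfy
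$$q_t(\mathbf v')r_t(\mathbf v',\mathbf v)-q_t(\mathbf v)r_t(\mathbf v,\mathbf v')=q_t(\mathbf v')-q_t(\mathbf v).$$
So $q_t$ solves the forward equation of this chain, and $\mathbf W_t$ has law $q_t$.

Let $n_j$ count the jumps of $\mathbf W$ in coordinate $j$ up to time $T$. Let $\Lambda_j$ be the integral over $[0,T]$ of the current jump rate in that coordinate. Since $\Lambda_j$ is the compensator of $n_j$,
$$\mathbb E\,n_j=\mathbb E\Lambda_j,\qquad\mathbb E(n_j-\Lambda_j)^2=\mathbb E\Lambda_j .$$

We first bound movement by entropy. A point has at most two neighbours in each coordinate. Cauchy–Schwarz and the inequality $1-s\le-\ln s$ give
$$\begin{aligned}\sum_j\mathbb E\Lambda_j^2&\le2T\int_0^T\sum_{\mathbf v}\sum_{\mathbf v'\sim\mathbf v}q_t(\mathbf v)\,r_t(\mathbf v,\mathbf v')^2\,dt\\&\le2T\int_0^T\sum_{\text{edges }\{\mathbf v,\mathbf v'\}}(q_t(\mathbf v)-q_t(\mathbf v'))\ln\frac{q_t(\mathbf v)}{q_t(\mathbf v')}\,dt\\&=2T\,(\mathsf H(q_T)-\mathsf H(q))\ \le\ 2TD.\end{aligned}\tag{4}$$
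Here $\mathsf H$ is the Shannon entropy, and the last step is $\mathsf H(q_T)\le-\sum q_T\ln q$. In particular $D\ge0$ and $\sum_j\mathbb E\Lambda_j\le\sqrt{2dTD}$. Hence
$$m^2\,\mathbb E\|\mathbf W_T-\mathbf W_0\|^2\le\sum_j\mathbb E\,n_j^2\le2\sqrt{2dTD}+4TD .$$

In the other direction, smoothness gives
$$D=\mathbb E[\ln q(\mathbf W_0)-\ln q(\mathbf W_T)]\le\epsilon\,\mathbb E\|\mathbf W_T-\mathbf W_0\|.$$
Therefore
$$D^2\le\frac{2\epsilon^2\sqrt{2d\tau D}}m+4\epsilon^2\tau D .$$
One of the two terms on the right is at least $D^2/2$, which proves the first claim.

For the second claim take $\tau=1$, so that $\kappa T\ge1$. Then
$$(1-e^{-1})\,|\mathbb E_q\phi(v_j)|\le|\mathbb E\phi(W_{0,j})-\mathbb E\phi(W_{T,j})|\le\frac{\pi}{m+1}\mathbb E\Lambda_j .$$
Square, sum over $j$, and use (4) together with $2\pi^2/(1-e^{-1})^2<50$. □

### B. Lower Bound

The hard data sets consist of copies of $K$ prototypes. Draw $\theta_0$ uniformly from $\mathcal D_m$, and obtain $\theta_1,\dots,\theta_K$ by running $K$ independent walks from $\theta_0$ for time $T=\tau m^2$.

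**Lemma 10.** *There are absolute constants $c_1,C_1>0$ with the following property. If $\tau\le1$ and $d\min\{1,T\}\ge C_1\ln K$, then with probability at least $0.99$ we have $\|\theta_k-\theta_l\|^2\ge c_1d\tau$ for all $1\le k<l\le K$.*

*Proof.* By reversibility, $\theta_k$ and $\theta_l$ are distributed as the positions of a stationary walk at times 0 and $2T$. The coordinates of $m(\theta_k-\theta_l)$ are thus independent copies of an integer variable $\Delta$. Using $\phi$ and $T\le(m+1)^2$,
$$\mathbb E\Delta^2\ge\frac{(m+1)^2}{\pi^2}\big(1-e^{-2\kappa T}\big)\ge\frac T{10}.$$

The walk on a path is the image of the walk on $\mathbb Z$ under a 1-Lipschitz folding map. The displacement of the latter is a difference of two independent Poisson variables with mean $2T$. Hence $\mathbb E\Delta^4\le4T+48T^2$.

By the Paley–Zygmund inequality and integrality, $\Delta^2\ge\max\{1,T/20\}$ with probability at least $c\min\{1,T\}$. A Chernoff bound now gives $m^2\|\theta_k-\theta_l\|^2\ge c_1dT$, except with probability $\exp(-c\,d\min\{1,T\})$. Take a union bound over the pairs. □

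Given any random prototypes $\theta$ independent of $\omega$, assign independent uniform labels $\ell_i\in\{1,\dots,K\}$ and set $\mathbf v_i=\theta_{\ell_i}$. Then $\mathrm{OPT}=0$. Conditionally on $\theta$, $\omega$ and the reports, the labels are independent. The posterior $w_i$ of $\ell_i$ depends on the reports only through that of user $i$. Call user $i$ *uncertain* if $\max_kw_i(k)\le3/4$.

**Lemma 11.** *Suppose that $n\ge10K$, that each user is uncertain with probability at least $0.9$, and that the prototypes are pairwise at distance at least $\rho$ with probability at least $0.99$. If the protocol is $(\alpha,A)$-accurate, then $A\ge\rho^2/100$.*

*Proof.* Let $P$ describe the output partition, and put $G=\sum_{i,j}P_{ij}\mathbf 1\{\ell_i\ne\ell_j\}\le n$. If $i$ is uncertain and $j\ne i$, then $\ell_i\ne\ell_j$ with conditional probability at least $1/4$. Since $\operatorname{tr}P\le K$,
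$$\mathbb E\,G\ge\tfrac14(0.9n-K)\ge0.2n .$$
Thus $G\ge n/50$ with probability at least $0.18$. When the prototypes are separated, (1) shows that the cost is at least $\rho^2G/2$. The cost is therefore at least $n\rho^2/100$ with probability at least $0.17$, whereas accuracy allows it to exceed $nA$ with probability at most $0.1$. □

**Theorem 12.** *Let $1\le m\le\infty$, $\epsilon\le m$, $n\ge10K$ and $d\ge C\ln K$. Every $\epsilon d_E$-private one-round protocol that is $(\alpha,A)$-accurate on $\mathcal D_m$, for any finite $\alpha$, has $A\ge c\,\Phi$.*

*Proof.* The case $m=\infty$ follows by restricting to a sufficiently fine grid, so let $m<\infty$. Put $c_0=60^{-3}/32$ and $\tau=c_0\Phi/d$. Then $\tau\le1$ and $\Psi(\tau)\le\frac1{60}\ln K$.

*Case 1: $c_0m^2\Phi\ge C_1\ln K$.* Since $dT=c_0m^2\Phi$, Lemma 10 applies. It gives prototypes with $\rho^2=c_1c_0\Phi$.

Fix $\omega$ and a user, with label $\ell$, posterior $w$, report $y$ and densities $f_{\mathbf v}$. Mutual information is at most the average divergence from any reference law. Using the reference $f_{\theta_0}$,
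$$\mathbb E\,\mathrm{KL}(w\,\|\,\mathrm{uniform})=I(\ell;y\mid\theta)\le\mathbb E\ln\frac{f_{\theta_\ell}(y)}{f_{\theta_0}(y)}. \tag{5}$$
By reversibility, $\theta_\ell$ is uniform and $\theta_0$ results from walking for time $T$ from $\theta_\ell$. Given $y$, the record $\theta_\ell$ therefore has the $\epsilon$-smooth law $q(\mathbf v)\propto f_{\mathbf v}(y)$, and $\theta_0$ has law $q_T$. By Lemma 9, the right side of (5) is at most $\frac1{60}\ln K$.

If the user is not uncertain, then
$$\mathrm{KL}(w\,\|\,\mathrm{uniform})\ge\tfrac34\ln\tfrac{3K}4+\tfrac14\ln\tfrac K{4(K-1)}\ge\tfrac16\ln K .$$
Indeed, the middle expression exceeds $0.13$ for $K=2$, and it exceeds $\frac34\ln K-0.57$ for $K\ge3$. By Markov's inequality, the user is uncertain with probability at least $0.9$. Lemma 11 gives $A\ge c\,\Phi$.

*Case 2: $c_0m^2\Phi<C_1\ln K$.* Because $\epsilon\le m$ and $d\ge C\ln K$ with $C$ large, neither of the first two terms of $\Phi$ is this small. So $m^2\Phi=(m/\epsilon)^4\ln^3K\ge\ln^3K$. It follows that $\ln^2K\le C_1/c_0$, and hence $\Phi\le(C_1/c_0)^{3/2}/m^2$.

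Choose $K$ distinct prototypes forming a connected subset of the grid. Each has another at distance $1/m$, so every posterior probability is at most $e/(1+e)<3/4$. Lemma 11 gives $A\ge1/(100m^2)\ge c\,\Phi$. □

**Corollary 13.** *Fix $\alpha>1$, and let $n\ge10K$, $d\ge C\ln K$ and $1\le m\le\infty$. Let $A^*$ be the infimum of $A$ over all $\epsilon d_E$-private one-round protocols that are $(\alpha,A)$-accurate on $\mathcal D_m$. If $\epsilon^2\le m$, then*
$$c\,\Phi\le A^*\le C_\alpha\Phi .$$
*If only $\epsilon\le m$, then $c\,\Phi\le A^*\le C_\alpha\Phi\ln K$.*

*Proof.* The lower bound is Theorem 12. For the upper bound, use Theorem 8 with an exact K-means solver and $\gamma=\min\{1,\alpha-1\}$, together with the trivial bound $d/4$. When $\epsilon^2\le m$, the term $\ln^2K$ is at most $2m^2\ln^3K/\epsilon^4$. □

### C. Comparison with Existing Mechanisms

Let $K=2$, $n\ge20$ and $\epsilon\le1$, with binary records. HPM then has error $O(\epsilon^{-4})$ in every dimension.

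Under one-round $\epsilon$-LDP, all users are uncertain when the prototypes are opposite vertices of the cube. Lemma 11 gives $A\ge d/100$.

BPM has density $\lambda e^{-\epsilon\min\{\|\mathbf x-\mathbf v\|,L\}}$ on $[-L,1+L]^d$, with $\lambda$ independent of $\mathbf v$ [2]. The Laplace mechanism is the case $L=\infty$. By rotational symmetry, the derivative of this density with respect to $\mathbf v$ in a unit direction has $L^1$ norm at most $\epsilon/\sqrt d$. Two records that differ in $\lfloor d/100\rfloor$ attributes therefore have report laws at total variation distance at most $1/20$. With these as prototypes, that distance equals $\mathbb E|2w_i(1)-1|$, so each user is uncertain with probability at least $0.9$. Lemma 11 gives $A\ge\lfloor d/100\rfloor/100$, for every $L$ and every server.

## V. Estimating the Centroids

To obtain centroids in the original space, the server can average a second report within each cluster. Call a mechanism *unbiased* if $\mathbb E\mathcal M(\mathbf v)=\mathbf v$ on $\mathcal D_m$. Let $V_m$ be the infimum of $\sup_{\mathbf v}\mathbb E\|\mathcal M(\mathbf v)-\mathbf v\|^2$ over unbiased $\epsilon d_E$-private mechanisms. The Laplace mechanism gives $V_m\le d(d+1)/\epsilon^2$.

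For binary records write $\mathbf s=2\mathbf v-\mathbf 1$, and put
$$\eta_*=\Big(\frac{27\epsilon^2}{16d}\Big)^{1/3}.$$

**Definition 14** (Cap mechanism). *Given an integer $t_0$ and a binary record, draw $\mathbf y\in\{\pm1\}^d$ with probability proportional to*
$$\exp\Big(-\epsilon\sqrt{(t_0-\langle\mathbf s,\mathbf y\rangle)_+/2}\Big).$$

The normalizing constant does not depend on $\mathbf s$. Changing $k$ attributes changes the exponent by at most $\epsilon\sqrt k$, so the mechanism is $\epsilon d_E$-private. By symmetry, $\mathbb E\mathbf y=\eta\mathbf s$ with $\eta=\mathbb E\langle\mathbf s,\mathbf y\rangle/d$. When $\eta>0$, the report $(\mathbf 1+\mathbf y/\eta)/2$ is unbiased and bounded, and it takes $d$ bits.

**Lemma 15.** *Let $0<\delta\le1/4$ and $C_\delta d^{-1/4}\le\epsilon\le\sqrt d/C_\delta$. For a suitable $t_0$, we have $\eta\ge(1-2\delta)\eta_*$.*

*Proof.* By taking $C_\delta$ large, we may assume that $\eta_*$ is small and that $\eta_*d$ and $\epsilon^2\eta_*d$ are large, all in terms of $\delta$. Let $t_0$ be the largest integer of the parity of $d$ with $t_0\le(1-\delta)\eta_*d$. Put $Z=\langle\mathbf s,\mathbf y\rangle$ and $B(t)=\binom d{(d+t)/2}$.

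The function $B$ is even and decreasing in $|t|$, and
$$\ln\frac{B(t)}{B(t+2)}=2\operatorname{artanh}\frac{t+1}{d+1}.$$
We have $\operatorname{artanh}x\le x/\sqrt{1-\delta}$ on $[0,\eta_*]$. Summing gives, for every possible value $t<t_0$ of $Z$,
$$\ln\frac{B(t)}{B(t_0)}\le\frac{(t_0-t)(t_0+t)_+}{2d\sqrt{1-\delta}}\le(1-\delta)\,\epsilon\sqrt{\frac{t_0-t}2}.$$
The second step uses $(t_0+t)_+^2(t_0-t)\le\frac{32}{27}t_0^3$ and the choice of $t_0$. Consequently,
$$\Pr(Z=t_0-2k)\le\Pr(Z=t_0)\,e^{-\delta\epsilon\sqrt k}\qquad(k\ge0).$$

For integers $0\le k\le\epsilon^{-2}\le t_0$, we have $B(t_0-2k)\ge B(t_0)$, and so $\Pr(Z=t_0-2k)\ge\Pr(Z=t_0)/e$. Hence $\Pr(Z=t_0)\le e\epsilon^2$. Since $\sum_{k\ge1}ke^{-x\sqrt k}\le C/x^4$ for all $x>0$,
$$\mathbb EZ\ge t_0-\frac C{\delta^4\epsilon^2}\ge(1-2\delta)\eta_*d .\qquad\square$$

The converse uses Marton's sequential coupling [7]. Shrinking the conditional biases by a factor 3, instead of removing them, gives the sharp constant.

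**Lemma 16.** *Every $\epsilon$-smooth distribution $q$ on $\mathcal D_1$ satisfies $\|\mathbb E_q\mathbf s\|\le\eta_*\sqrt d$.*

*Proof.* Let $\mu_j=\mathbb E_q[s_j\mid s_1,\dots,s_{j-1}]$. The divergence of a sign with mean $x$ from a uniform sign is the convex function
$$h(x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.$$
It satisfies $h(x)\ge x^2/2$ and $h(x/3)\le h(x)/9$. By the chain rule,
$$\mathcal I:=\mathrm{KL}(q\,\|\,\mathrm{uniform})=\sum_j\mathbb E\,h(\mu_j).$$

Let $U_1,\dots,U_d$ be independent and uniform on $[-1,1]$. Generate $s_j=\operatorname{sign}(\mu_j-U_j)$ and $s_j'=\operatorname{sign}(\mu_j/3-U_j)$ in order. Then $\mathbf s$ has law $q$, and $\Pr(s_j\ne s_j')=\mathbb E|\mu_j|/3$. By the chain rule and convexity, the law $q'$ of $\mathbf s'$ satisfies
$$\mathbb E\ln(2^dq(\mathbf s'))\le\mathrm{KL}(q'\,\|\,\mathrm{uniform})\le\sum_j\mathbb E\,h(\mu_j/3)\le\mathcal I/9 .$$
Smoothness and Jensen's inequality now give
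$$\tfrac89\mathcal I\le\mathbb E\ln\frac{q(\mathbf s)}{q(\mathbf s')}\le\epsilon\Big(\frac13\sum_j\mathbb E|\mu_j|\Big)^{1/2}\le\epsilon\Big(\frac{\sqrt{2d\,\mathcal I}}3\Big)^{1/2}.$$
This rearranges to $(2\mathcal I)^{3/2}\le\frac{27}{16}\epsilon^2\sqrt d=(\eta_*\sqrt d)^3$. Finally, $\|\mathbb E_q\mathbf s\|^2\le\sum_j\mathbb E\mu_j^2\le2\mathcal I$. □

**Theorem 17.**

1. *Let $d\to\infty$ with $\epsilon d^{1/4}\to\infty$ and $\epsilon/\sqrt d\to0$. Then*
$$V_1=(1+o(1))\,\frac{2^{2/3}}9\,\frac{d^{5/3}}{\epsilon^{4/3}} .$$
*The infimum of the margins $L$ for which an unbiased $\epsilon d_E$-private mechanism maps $\mathcal D_1$ into $[-L,1+L]^d$ is $(1+o(1))/(2\eta_*)$.*
2. *If $m<\infty$, $\epsilon^2\le m$ and $d\ge C\max\{\epsilon^2,m^2/\epsilon^4\}$, then*
$$V_m=\Theta\big(\min\{d^2/\epsilon^2,\ d^{5/3}m^{2/3}/\epsilon^{4/3}\}\big).$$
*If $d\ge C\epsilon^2$, then $V_\infty=\Theta(d^2/\epsilon^2)$.*

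*Proof.* 1) Let $\mathcal M$ be unbiased and private, let $\mathbf v$ be uniform, and put $\mathbf w=2\mathcal M(\mathbf v)-\mathbf 1$. Lemma 16 applies to each posterior, so
$$d=\mathbb E\langle\mathbf w,\mathbf s\rangle=\mathbb E\langle\mathbf w,\mathbb E[\mathbf s\mid\mathbf w]\rangle\le\eta_*\sqrt d\;\mathbb E\|\mathbf w\| .$$
Hence $V_1\ge\frac d4(\eta_*^{-2}-1)$ and $1+2L\ge1/\eta_*$. The cap mechanism has variance $\frac d4(\eta^{-2}-1)$ and $1+2L=1/\eta$. Apply Lemma 15 and let $\delta\to0$.

2) For the lower bound, let $\mathbf v$ be uniform on $\mathcal D_m$ and put $\mathbf w=\mathcal M(\mathbf v)-\frac12\mathbf 1$. On the grid, $(x-\frac12)\phi(x)\ge(x-\frac12)^2$. Applying $\phi$ coordinatewise and using the second claim of Lemma 9,
$$\frac d{12}\le\mathbb E\langle\mathbf w,\phi(\mathbf v)\rangle\le\sqrt{50\,\Psi(1)}\;\mathbb E\|\mathbf w\| .$$
Thus $V_m\ge cd^2/\Psi(1)-d/4$. The last term is absorbed when $d\ge C\epsilon^2$. This gives the stated lower bound, and letting $m\to\infty$ gives the one for $V_\infty$.

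For the upper bound, the Laplace mechanism supplies the first term. For the second, round $\mathbf v$ to a binary vector $\mathbf b$ with $b_j=\mathbf 1\{U_j\le v_j\}$, using private independent $U_j$ uniform on $[0,1]$. Apply the cap mechanism to $\mathbf b$ with budget $\epsilon'=\epsilon/\sqrt{em}\le1$. The report is unbiased. By Lemma 15, its variance is at most
$$\frac d{4\eta^2}\le C\,\frac{d^{5/3}m^{2/3}}{\epsilon^{4/3}}.$$

It remains to check privacy. Let $\mathbf b'$ be the rounding of $\mathbf v'$ with the same $U_j$. Fix a report $y$, and let $\widetilde{\mathbb E}$ denote expectation after reweighting the law of $(U_j)$ in proportion to $f_{\mathbf b}(y)$. Under this law, the density of $U_j$ given the other coordinates is at most $e^{\epsilon'}\le e$. Therefore
$$\widetilde{\mathbb E}\|\mathbf b-\mathbf b'\|^2\le e\|\mathbf v-\mathbf v'\|_1\le em\|\mathbf v-\mathbf v'\|^2 .$$
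By Jensen's inequality,
$$\ln\frac{\mathbb Ef_{\mathbf b'}(y)}{\mathbb Ef_{\mathbf b}(y)}=\ln\widetilde{\mathbb E}\,\frac{f_{\mathbf b'}(y)}{f_{\mathbf b}(y)}\ge-\epsilon'\,\widetilde{\mathbb E}\|\mathbf b-\mathbf b'\|\ge-\epsilon\|\mathbf v-\mathbf v'\| .\qquad\square$$

**Remark 2.** Each user can send, in the same round, an HPM report and an independent unbiased report of variance at most $V$, each with budget $\epsilon/2$. The partition depends only on the first reports. Averaging the second reports over a cluster $\mathbb C$ then estimates its centroid with mean squared error at most $V/|\mathbb C|$. Using these estimates as centres adds at most $KV$ to the expected cost, regardless of $n$.

## VI. Related Work

The closest work is that of Yang, Tjuawinata and Lam [2], which introduced the problem and the framework used here. Its analysis bounds the error of the reports and of their averages over fixed groups. It gives neither a bound on the cost of the computed partition nor a lower bound.

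Under LDP, Stemmer [8], Chang *et al.* [9], Chaturvedi *et al.* [10] and Dupré la Tour *et al.* [11] compute centres with total additive error close to $\sqrt n$ in the number of users. Epasto *et al.* [12] compute centres under a distance-based guarantee with a trusted curator. These are guarantees for centres. The local protocols do not tell the server which user belongs to which cluster, so their bounds do not conflict with Theorem 12.

The Euclidean Laplace mechanism is standard for $d_\chi$-privacy [1], [13] and is a case of the mechanism of Hardt and Talwar [14]. Boedihardjo, Strohmer and Vershynin [15] characterize, up to constants, the error of releasing one point of a convex domain when privacy and error use the same norm. That error is capped by the diameter. Our results show that reports can support accurate clustering even when no record can be reconstructed.

Several ingredients of HPM are known. Hashing with signs is due to Charikar *et al.* [16], and Weinberger *et al.* [17] showed that it preserves norms of vectors without dominant coordinates. Kenthapadi *et al.* [18] and Stausholm [19] add noise to random projections, with privacy for inputs close in Manhattan distance. Finley *et al.* [20] use heavy-tailed noise to make privacy loss grow sublinearly. Projections and hashing have also been combined with metric privacy in [21], [22], where the guarantee in the original metric allows a failure probability over the random map. Theorem 5 holds for every map.

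Definition 14 replaces the jump in the cap mechanisms of Bhowmick *et al.* [23] by a square-root slope. Lemma 9 draws on two established ideas: bounding transport along a diffusion by entropy production [24], and bounding entropy differences by transport distances when the log-density is regular [25]. Behind the gap between grid and cube is the classical fact that Euclidean Lipschitz functions on the discrete cube can fluctuate on the scale $d^{1/4}$ [26].

## VII. Conclusion

We determined the optimal additive error of one-round K-means partitioning under Euclidean $d_\chi$-privacy, for $n\ge10K$, $d\ge C\ln K$ and $\epsilon^2\le m$. In this range, perturbing once and running ordinary K-means is optimal up to constants, provided the mechanism takes account of the precision of the data. Finite precision also lowers the optimal variance of an unbiased report from order $d^2$ to order $d^{5/3}$, for fixed $\epsilon$ and $m$.

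These results also matter when choosing a budget. On discrete records, a given $\epsilon$ permits far more informative reports than experience with Laplace noise would suggest.

A factor $O(\ln K)$ remains between our bounds for $\sqrt m<\epsilon\le m$. We have not treated interactive protocols or evaluated the mechanisms experimentally.
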